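\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{proposition}{Proposition}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\old}{\mathrm{old}}

\title{Maintaining $H$-measure faster and for arbitrary priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $H$-measure evaluates a classifier through the convex hull of its ROC curve. To monitor a classifier, the measure has to be kept up to date while test points are added and deleted. Tatti showed how to do this exactly in $\OO(\log^2 n)$ time per update when the class priors are the class frequencies of the test data, and with error $\epsilon(1-H)$ in $\OO((\log n+\epsilon^{-1})\log n)$ time for other priors.

We improve both bounds with deterministic worst-case algorithms. The first maintains the exact measure in $\OO(\log^2 n/\log\log n)$ time and linear space, using word operations on label counts. The second achieves error $\epsilon(1-H)$ in $\OO(\log n+\log^2(1/\epsilon))$ time for any priors, which may be chosen at query time. The dependence on $1/\epsilon$ thus drops from linear to polylogarithmic. We also show that the term $\log n$ is necessary for deterministic algorithms that access the scores by comparisons.

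\medskip
\noindent\textbf{Keywords:} $H$-measure, ROC convex hull, dynamic algorithm
\end{abstract}

\section{Introduction}

A classifier deployed on a stream needs a new evaluation every time a labelled point enters or leaves the test set. The cost of evaluation is then the update time of a data structure. We study this cost for the $H$-measure of Hand~\cite{hand}, which averages the smallest attainable loss over a beta distribution of cost ratios.

The best bounds that we know of are due to Tatti~\cite{tatti}. If the class priors are the class frequencies of the $n$ test points, the measure can be maintained exactly in $\OO(\log^2 n)$ time. If the priors come from elsewhere, an update changes the contribution of every edge of the ROC convex hull. For this case Tatti maintains an estimate with error at most $\epsilon(1-H)$ in $\OO((\log n+\epsilon^{-1})\log n)$ time. At $\epsilon=1/n$ this bound is no better than starting from scratch. We give a faster algorithm for each case.

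Our first algorithm maintains the exact measure, for priors taken from the test data, in
\[
	\OO(\log^2 n/\log\log n)
\]
time (Proposition~\ref{prop:exact}). An update still recomputes $\OO(\log n)$ bridges between partial hulls. We find each bridge in sublogarithmic time by comparing many candidates at once at low precision.

Our second algorithm handles arbitrary priors, with error at most $\epsilon(1-H)$, in
\[
	\OO(\log n+\log^2(1/\epsilon))
\]
time (Proposition~\ref{prop:approx}). For $\epsilon\geq 2^{-\sqrt{\log n}}$ this is $\OO(\log n)$, which is optimal for deterministic comparison-based algorithms (Proposition~\ref{prop:lower}). For $\epsilon=n^{-\OO(1)}$ it is $\OO(\log^2 n)$, so arbitrary priors can be handled to the precision of a machine word within the time previously needed for the special priors. The algorithm maintains moments of the slopes of the hull, which do not depend on the priors. Its key ingredient is that, although one update may expose many hull edges, most of them have nearly the same slope. A few moments of such edges determine the others to high precision.

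\textbf{Structure:} Section~\ref{sec:prel} fixes the notation and the model, and Section~\ref{sec:related} reviews earlier work. The exact algorithm is in Section~\ref{sec:exact}. The approximation algorithm and the lower bound are in Section~\ref{sec:approx}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

Let $Z$ be a multiset of data points, each with a real score and a label in $\{1,2\}$. An \emph{update} adds or deletes one point. We start from the empty set, and $n$ is a known upper bound on $|Z|$, such as the length of a sliding window. The label counts are $n_1$ and $n_2$. Both are assumed to be positive whenever the measure is requested. Logarithms are binary.

Sort $Z$ by increasing score, placing label 2 before label 1 among equal scores. A \emph{cut} $j$ divides this list into a prefix and a suffix, either of which may be empty. Let $X_j$ count the points with label 2 before the cut, and let $Y_j$ count the points with label 1 after it. Given priors $\pi_1,\pi_2>0$, put $a_i=\pi_i/n_i$. Let $u$ be the density of the beta distribution with fixed parameters $\alpha,\beta>0$. Hidden constants may depend on these parameters. The $H$-measure is $H=1-L/L_{\max}$, where
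\[
	L=\int_0^1\min_j\bigl((1-c)a_2X_j+ca_1Y_j\bigr)u(c)\,dc,\qquad
	L_{\max}=\int_0^1\min\bigl((1-c)\pi_2,c\pi_1\bigr)u(c)\,dc .
\]
A cut between equal scores does not correspond to a threshold. It does not affect the minimum either, since by our tie rule it is no better than the cut just before or just after those scores.

\textbf{Blocks.} For $\lambda\geq0$ let $M(\lambda)=\min_j(X_j+\lambda Y_j)$, and for $\lambda>0$ let $j(\lambda)$ be the first cut attaining the minimum. As $X_j$ is nondecreasing and $Y_j$ is nonincreasing in $j$, the function $j(\lambda)$ is a nondecreasing step function. If it jumps at $\lambda$, we call the points between $j(\lambda)$ and the right limit $j(\lambda+)$ a \emph{block} with \emph{ratio} $\lambda$. We describe a block by $(x,y)$, the counts of labels 2 and 1 in it. Both cuts are minimizers at $\lambda$, so $x=\lambda y$. The blocks correspond to the edges of the ROC convex hull that are not parallel to an axis.

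The count $X_{j(\lambda)}$ is the sum of $x$ over the blocks with ratio below $\lambda$, and $Y_{j(\lambda)}$ is the sum of $y$ over the other blocks. Hence $M(\lambda)=\sum\min(x,\lambda y)$ and
\begin{equation}\label{eq:blocks}
	L=a_1\sum_{\text{blocks }(x,y)}y\,G\Bigl(\frac{a_2x}{a_1y}\Bigr),
	\quad\text{where}\quad
	G(t)=\int_0^{t/(1+t)}cu(c)\,dc+t\int_{t/(1+t)}^1(1-c)u(c)\,dc .
\end{equation}
Similarly, $L_{\max}=\pi_1G(\pi_2/\pi_1)$. If $\pi_i=n_i/|Z|$, then $a_1=a_2=1/|Z|$, and each term of the sum depends on its own block only. This is the decomposition used in~\cite{tatti}.

\textbf{Model of computation.} Scores are only compared. We assume the standard constant-time word RAM operations, including multiplication, division and table lookup, on integers of $\OO(\log n)$ bits, or $\OO(\log(n/\epsilon))$ bits in Section~\ref{sec:approx}. As in~\cite{tatti}, arithmetic on real numbers and evaluation of the incomplete beta function take constant time, and we assume the same for $u$. Thus $G$ can be evaluated in constant time.

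\textbf{Search trees.} We use AVL trees. The heights of siblings differ by at most one, so a subtree of height $k$ in a leaf-oriented tree has at least $2^{2k/3}$ leaves. An insertion, deletion, split or join changes the subtrees of a number of nodes proportional to the height. We also use the fusion nodes of Fredman and Willard~\cite{fw}: a set of $k=\OO(\log^{1/6}n)$ integers of $\OO(\log n)$ bits can be preprocessed in $\OO(k^4)$ time and stored in $\OO(k^2)$ words so that the rank of a query integer is found in constant time.

\section{Related work}\label{sec:related}

Brzezinski and Stefanowski~\cite{bs} and Tatti~\cite{tatti18} studied AUC in a sliding window. The work closest to ours is~\cite{tatti}. It maintains the ROC convex hull by adapting the $\OO(\log^2 n)$ structure of Overmars and van Leeuwen~\cite{ovl} to relative coordinates. Section~\ref{sec:tree} restates that structure for lower envelopes of lines, that is, for cost curves~\cite{dh}. Like G{\ae}de et al.~\cite{gaede}, we store only the bridges, and our way of keeping sums along the hull is a folklore technique for segment trees.

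Chan~\cite{chan} and Brodal and Jacob~\cite{bj} obtained faster amortized updates for planar convex hulls. Their structures answer queries about a set of stationary points. They provide neither sums over the hull edges nor the shift of a whole suffix that an update causes in an ROC curve. A recent overview is given in~\cite{hrr}. Shen Xin~\cite{xin} supports bounded suffix shifts in $\OO(\log n)$ time when the envelope is queried at integers only. The breakpoints of our envelopes are fractions in $[0,1]$, so that result does not apply.

Demaine and P\u{a}tra\c{s}cu~\cite{dp} used word operations to answer dynamic convex hull \emph{queries} in $\OO(\log n/\log\log n)$ time, with polylogarithmic updates. We borrow a principle from their work and from the point location method of Chan and P\u{a}tra\c{s}cu~\cite{cp}: a step made at low precision should either discard many candidates or shrink a geometric range. We apply it to a simultaneous search in two hulls, which speeds up the \emph{updates}.

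In our approximation algorithm, the groups of geometrically growing size resemble exponential histograms~\cite{dgim} and the thinning of the curve in~\cite{tatti18,tatti}. Evaluating a smooth sum from truncated moments is the idea behind the fast multipole method~\cite{gr}. The lower bound adapts the adversary for maintaining a minimum, see Brodal et al.~\cite{bcr}.

\section{Maintaining $H$-measure}\label{sec:exact}

We will maintain $\sum\varphi(x,y)$ over the blocks, for any function $\varphi$ that can be evaluated in constant time. We set $\varphi(x,y)=0$ if $xy=0$.

\subsection{Envelope tree}\label{sec:tree}

Consider a sequence of \emph{items} with label counts $(x_i,y_i)\neq(0,0)$, whose total is at most $n$. In this section an item is a single data point. The leaves $0,1,\ldots$ of an AVL tree $T$ represent the cuts of the sequence. Leaf $i\geq1$ carries the linear function $(1-c)x_i-cy_i$, and leaf $0$ carries the zero function. For a node $v$, let $t_v$ be the sum of the functions in its leaves. The \emph{line} of a leaf $i$ in $v$ is the part of this sum up to and including $i$. Let $E_v(c)$, for $c\in\mathbb{R}$, be the minimum of these lines.

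The slopes of the lines are strictly decreasing integers. At a breakpoint, $E_v$ passes from the line of a leaf $i$ to the line of a leaf $j>i$. The total counts $(x,y)$ of the items $i+1,\ldots,j$ form the \emph{edge} of the breakpoint, and the breakpoint equals $x/(x+y)$. It therefore belongs to the set $\FF$ of fractions in $[0,1]$ with denominator at most $n$. Distinct members of $\FF$ differ by at least $n^{-2}$, and we write $c^-=c-n^{-2}/2$. At the root, the line of leaf $j$ is $(1-c)X_j+cY_j-cY_0$. So the breakpoints $c\in(0,1)$ of the root correspond to the blocks, with ratio $\lambda=c/(1-c)$.

Let $v$ have children $l$ and $r$. Then $E_v=\min(E_l,t_l+E_r)$, and the two functions cross at a single point $\tau_v\in\FF$, the dual of the bridge. Let $S_v(c)$ be the sum of $\varphi$ over the edges of the breakpoints of $E_v$ that are at most $c$. If $(x,y)$ is the edge of $\tau_v$, then
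\begin{equation}\label{eq:rec}
	\bigl(E_v(c),S_v(c)\bigr)=
	\begin{cases}
		\bigl(E_l(c),\,S_l(c)\bigr) & \text{if } c<\tau_v,\\
		\bigl(t_l(c)+E_r(c),\,\kappa_v+S_r(c)\bigr) & \text{if } c\geq\tau_v,
	\end{cases}
\end{equation}
where $\kappa_v=S_l(\tau_v^-)+\varphi(x,y)-S_r(\tau_v)$. We store $t_v$, $\tau_v$, $E_v(\tau_v)$ and $\kappa_v$ at $v$. These values depend only on the subtree of $v$.

Following Eq.~\ref{eq:rec} down to a leaf is called a \emph{descent}. It yields $S_v(c)$, as well as the leaf and the line that form $E_v$ immediately to the right of $c$. Once $\tau_v$ is known, a descent at $\tau_v^-$ in $l$ and a descent at $\tau_v$ in $r$ give $(x,y)$, $E_v(\tau_v)$ and $\kappa_v$.

To find $\tau=\tau_v$, define
\[
	f(c)=E_l(c)-t_l(c)+c/2\quad\text{and}\quad g(c)=E_r(c)+c/2 .
\]
Then $f$ is increasing, $g$ is decreasing, their slopes have absolute values in $[1/2,n+1]$, and $f(\tau)=g(\tau)$. To \emph{decide} a point with abscissa $c$ means to establish $c\leq\tau$ or to establish $c\geq\tau$.

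\begin{proposition}\label{prop:compare}
Given the signs of $c-c'$ and $f(c)-g(c')$, we can decide one of the points $(c,f(c))$ and $(c',g(c'))$.
\end{proposition}

\begin{proof}
Let $c\leq c'$. If $f(c)\leq g(c')$, then $f(c)\leq g(c)$, so $c\leq\tau$. Otherwise $f(c')\geq g(c')$, so $c'\geq\tau$. Now let $c>c'$. If $f(c)\geq g(c')$, then $f(c)\geq g(c)$, so $c\geq\tau$. Otherwise $f(c')\leq g(c')$, so $c'\leq\tau$.
\end{proof}

The search for $\tau$ has two \emph{sides}, one for each $h\in\{f,g\}$. A side keeps a node $w$, a linear function $o$, and a closed interval $I\ni\tau$ on which $h=o+E_w$. Initially $I=[0,1]$, and $w$ is $l$ or $r$. If $\tau_w$ is not in the interior of $I$, the side moves to a child by Eq.~\ref{eq:rec}. If both sides are at inner nodes and neither can move, Proposition~\ref{prop:compare} decides $\tau_w$ for one of them, which then shrinks its interval and moves.

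When a side reaches a leaf, we replace its function by the line $o+E_w$. This does not change $\tau$, and the other side can now decide its points directly. When both sides are at leaves, we intersect two lines. Thus a node of height $k$ is recomputed in $\OO(k)$ time, which gives the known $\OO(\log^2 n)$ bound for an update.

\subsection{Speed-up}

Let $B$ be the largest power of two not exceeding $\log^{1/6}n$, and let $K=100B$. We may assume that $B\geq4$. A list of $\OO(B)$ integers of magnitude $\OO(K)$ occupies $\OO(B\log B)=o(\log n)$ bits. Hence each operation on such lists used below can be tabulated in advance, in $n^{o(1)}$ time and space.

Call a node \emph{tall} if its height is at least $2\log\log n$. For a tall node $w$, the first $\log B$ steps of a descent partition the real line into at most $B$ intervals. Their finite endpoints, the \emph{dividers} of $w$, belong to $\FF$. For each interval we store the node that is reached and the sums of the terms $t_l$ and $\kappa_v$ collected on the way. For each divider $\theta$ we store $E_w(\theta)$. This value is available because $\theta=\tau_v$ for a node $v$ met in those steps. We keep the integers $\lfloor4n^2\theta\rfloor$ in a fusion node, which lets us locate $c$ or $c^-$ among the dividers in constant time for any $c\in\FF$. An inner node $w$ that is not tall has the single divider $\tau_w$.

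A descent now consists of $\OO(\log n/\log B+\log\log n)=\OO(\log n/\log\log n)$ constant-time \emph{moves}. It remains to make the search for $\tau$ equally fast.

A \emph{sketch} of a list of at most $B$ points consists of an axis-parallel box containing them and of their approximate coordinates. The box is stored exactly. The coordinates are normalized so that the box becomes $[0,1]^2$, and are stored as multiples of $1/K$ in $[0,1]$ with error at most $2/K$. A single point is its own box and has normalized coordinates $0$.

\begin{proposition}\label{prop:sketch}
A tall node $w$ can be preprocessed in $\OO(B^3)$ time and $\OO(B^2)$ words so that the following takes constant time. Given consecutive dividers $\theta_i<\cdots<\theta_j$ and a linear function $o$ such that $h=o+E_w$ is strictly monotone on $[\theta_i,\theta_j]$, return a sketch of the points $(\theta_k,h(\theta_k))$, $i\leq k\leq j$, in their bounding box.
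\end{proposition}

\begin{proof}
Fix $i<j$. Let $\delta_k\geq0$ be the height of the concave function $E_w$ at $\theta_k$ above its chord from $\theta_i$ to $\theta_j$, and let $D=\max_k\delta_k$. We store $D$. We also store, packed in $\OO(1)$ words, the numbers $(\theta_k-\theta_i)/(\theta_j-\theta_i)$ and $\delta_k/D$, rounded to the nearest multiple of $1/K$. Here $0/0=0$.

Adding $o$ does not change the heights above the chord. With $V=|h(\theta_j)-h(\theta_i)|$ we therefore have
\[
	\frac{h(\theta_k)-h(\theta_i)}{V}=\pm\frac{\theta_k-\theta_i}{\theta_j-\theta_i}+\frac DV\cdot\frac{\delta_k}{D},
\]
and $D\leq V$ since $h$ is monotone. We round $D/V$ and evaluate the right side for all $k$ with one table lookup. Including the rounding of the result, there are four errors of at most $1/(2K)$ each.
\end{proof}

A \emph{test} is a sketched list in which any two points differ by at least $1/B$ in both of their true normalized coordinates. We assume that the exact coordinates of any one point are available in constant time.

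\begin{proposition}\label{prop:test}
Given a test $P$ on the graph of $f$ and a test $Q$ on the graph of $g$, we can decide all points of $P$ or all points of $Q$ in constant time.
\end{proposition}

\begin{proof}
Two single points are compared exactly. Otherwise, fix a coordinate. Let the boxes have lower ends $b_P,b_Q$ and widths $W_P,W_Q$ in this coordinate. Suppose that $W_P\geq W_Q$, the other case being symmetric. If $p$ and $q$ are coordinates of points in $P$ and $Q$, with normalized values $\tilde p$ and $\tilde q$, then
\[
	\frac{q-p}{W_P}=\frac{b_Q-b_P}{W_P}+\frac{W_Q}{W_P}\tilde q-\tilde p .
\]
If the first term is outside $[-2,2]$, it determines the sign of $q-p$ for all pairs. Otherwise we round the two fractions on the right to multiples of $1/K$, and the sketches give the left side with error at most $5/K$. Call the sign \emph{unclear} if this estimate lies in $[-5/K,5/K]$. In that case $|q-p|\leq10W_P/K$, while the points of $P$ are at least $100W_P/K$ apart. So, in each coordinate, a point from the narrower box has an unclear sign with at most one point from the wider box.

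A \emph{round} applies Proposition~\ref{prop:compare} to pairs of undecided points with two clear signs, until no such pair is left. Its outcome depends on $\OO(B\log B)$ bits, so it takes one table lookup. Let $P'$ and $Q'$ be the undecided points after a round. Every pair in $P'\times Q'$ has an unclear sign. Hence $|P'||Q'|\leq2\max(|P'|,|Q'|)$, and one of the sets, say $P'$, has at most two points.

For each point of $P'$ we run another round, with this point alone against $Q$. Now $Q$ has the wider box in both coordinates. So either the point is decided, or at most two points of $Q$ stay undecided. After these rounds, either all of $P$ is decided or both tests have at most two undecided points. In the latter case at most three exact comparisons finish one of the tests.
\end{proof}

Each side now proceeds in \emph{phases}, given in Algorithm~\ref{alg:phase}. The \emph{candidates} are the points $(\theta,h(\theta))$ where $\theta$ is a divider of $w$ in the interior of $I$. To \emph{shrink} $I$ is to intersect it with the inequalities obtained, one for each decided point.

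\begin{algorithm}[ht]
\caption{One phase of a side with state $(w,o,I)$}\label{alg:phase}
\If{there are candidates}{
	sketch the candidates and mark the first one\;
	from left to right, mark a candidate if both of its sketched coordinates differ by at least $2/B$ from those of the last marked one\;
	decide the marked candidates and shrink $I$\;\label{line:first}
}
\lIf{candidates remain}{decide the last one and shrink $I$}\label{line:second}
\lIf{no candidates remain}{make the move that is valid on $I$, updating $w$ and $o$}
\end{algorithm}

\begin{proposition}\label{prop:search}
The point $\tau_v$ can be found in $\OO(\log n/\log\log n)$ time.
\end{proposition}

\begin{proof}
The fusion node finds the candidates, Proposition~\ref{prop:sketch} sketches them, and a table lookup marks them. Since $h$ is monotone and $4/K<1/B$, the marked candidates form a test. For the same reason, an unmarked candidate is within $3/B$ of the preceding marked one in at least one normalized coordinate. The single point on line~\ref{line:second} is also a test. A phase thus consists of at most two tests and a constant amount of other work.

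We let each side run until it needs a test. Proposition~\ref{prop:test} completes one of the two pending tests, and that side continues while the other keeps waiting. When a side reaches a leaf, we replace its function by a line as before, subtract this line from the function of the other side, and restart the current phase of that side. Its new function $h$ is strictly monotone, obeys the same bounds on the slopes, and vanishes at $\tau$. A test then asks only for the signs of the ordinates. We compute the position of zero relative to the box. The sketch gives all signs except at most one, which we compute exactly. In either situation the time is proportional to the number of phases.

Consider the product $A=|I|\cdot|h(I)|$ of the lengths of $I$ and its image. The endpoints of $I$ are distinct members of $\FF$, so $n^{-4}/2\leq A\leq n+1$. Moreover, $A$ never increases, except on the one occasion when $h$ is replaced.

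Suppose that a phase ends without a move. Then candidates remained after line~\ref{line:first}. They are unmarked, and the marked candidate preceding them is the left end of $I$. On line~\ref{line:second} the last of them must have become the right end of $I$, as otherwise no candidate would remain. The box of the sketch was contained in the old $I\times h(I)$. Thus one factor of $A$ has dropped to at most $3/B$ times its old value. This can happen $\OO(\log n/\log B)$ times, and there are $\OO(\log n/\log\log n)$ moves.

All exact quantities in the search are fractions with $\OO(\log n)$ bits, so comparing and rounding them takes constant time.
\end{proof}

We arrive at our first main result.

\begin{proposition}[Exact measure]\label{prop:exact}
After $n^{o(1)}$ preprocessing time, the sum of $\varphi$ over the blocks can be maintained in $\OO(\log^2 n/\log\log n)$ worst-case time per update and $\OO(n)$ space. The same holds for the $H$-measure with priors $\pi_i=n_i/|Z|$.
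\end{proposition}

\begin{proof}
An update inserts or deletes one leaf. After rebalancing, we recompute bottom-up the $\OO(\log n)$ nodes whose subtrees have changed. Each needs one search and two descents. A tall node also needs $\OO(B^4)=\OO(\log^{2/3}n)$ time for its dividers, fusion node and sketches. This gives the time bound.

Nodes of equal height have disjoint subtrees, so there are $\OO(n/\log n)$ tall nodes, each using $\OO(B^2)$ words. The required sum is $S_v(1)$ at the root $v$. By Eq.~\ref{eq:blocks}, it equals $|Z|L$ for $\varphi(x,y)=yG(x/y)$.
\end{proof}

\section{Approximating $H$-measure}\label{sec:approx}

For other priors, the factor $a_2/a_1$ in Eq.~\ref{eq:blocks} varies over time, and a single function $\varphi$ no longer suffices. Fix $0<\epsilon\leq1/2$ and set
\[
	m=\lceil8/\epsilon\rceil\quad\text{and}\quad d=\lceil\log(Cm\log n)\rceil,
\]
where $C$ is a sufficiently large constant. We first compress the data to $\OO(m\log n)$ weighted points. We then maintain moments of their blocks up to order $d$, and compute the estimate from the moments. The time will be $\OO(\log n+d^2)$. Since $(\log\log n)^2=\OO(\log n)$, this is $\OO(\log n+\log^2(1/\epsilon))$.

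\subsection{Compressing the data}

\begin{proposition}\label{prop:groups}
A sorted list of at most $n$ points can be kept partitioned into $\OO(m\log n)$ groups of consecutive points such that
\begin{enumerate}
\item[(i)] a group preceded by $r$ points has size at most $\max(1,2r/m)$, and
\item[(ii)] three consecutive groups preceded by $r$ points have total size at least $r/(4m)$.
\end{enumerate}
An update changes $\OO(1)$ groups and takes $\OO(\log n)$ worst-case time.
\end{proposition}

\begin{proof}
Let $N$ be the current length of the list. For $s=1,\ldots,\lceil\log n\rceil$ we keep a boundary with $b_s$ points before it. Band $s$ consists of the points between boundaries $s$ and $s+1$, and band $0$ precedes the first boundary. A new point joins the band of its predecessor, or band $0$ if it has none. Whenever the number of updates so far is an odd multiple of $2^{s-1}$, we reset $b_s$ to $\min(2^sm,N)$. Each update resets at most one boundary.

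At most $2^s$ updates pass between resets of $b_s$, and a boundary at the end of the list stays there until it is reset. Therefore
\begin{equation}\label{eq:bands}
	b_s\leq2^s(m+1),\qquad\text{and}\qquad b_s\geq2^s(m-1)\ \text{ or }\ b_s=N .
\end{equation}
It follows that a reset moves boundary $s$ over at most $2^s$ points and keeps the boundaries in order. The last boundary is always at the end.

We divide band $s$ into groups of size at most $2^s$, any two adjacent ones having total size greater than $2^s$. An update or a reset adds to or removes from band $s$ only $\OO(2^s)$ consecutive points, and it does so for at most two bands. This touches $\OO(1)$ groups. We cut the affected points of the band into $\OO(1)$ groups of legal size, and then merge adjacent groups as long as their total is at most $2^s$. Two untouched neighbours cannot end up in one group, so there are $\OO(1)$ merges. With search trees that store subtree sizes, this takes $\OO(\log n)$ time.

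By Eq.~\ref{eq:bands}, each band has $\OO(m)$ groups. A group in band $s\geq1$ has $r\geq2^s(m-1)$, which gives (i). If band $s$ is followed by more points, it has at least $2^s(m-3)>2^s$ points, and hence at least two groups. So among three consecutive groups, two adjacent ones lie in the same band $s$. Their total size exceeds $2^s$, while $r\leq b_{s+1}\leq2^{s+2}m$. This gives (ii).
\end{proof}

We apply the proposition to the points with label 2 in increasing order, and to the points with label 1 in decreasing order. The first point of each group gets the size of the group as its \emph{weight}, and the other points get weight $0$. An update changes $\OO(1)$ weights. By (i), replacing counts by weights multiplies each $X_j$ and each $Y_j$ by a factor in $[1,\gamma]$, where $\gamma=1+2/m$. The loss $\tilde L$ of the weighted data therefore satisfies
\begin{equation}\label{eq:compress}
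	L\leq\tilde L\leq(1+\epsilon/4)L .
\end{equation}
From now on $X_j$, $Y_j$, $M$, $j(\lambda)$ and the blocks refer to the weighted data, so that Eq.~\ref{eq:blocks} gives $\tilde L$.

Ignoring the points of weight $0$, call a maximal sequence of consecutive points with the same label a \emph{run}. There are fewer than $2^d$ runs. For $\lambda>0$ a cut inside a run is worse than one of the ends of the run, so blocks consist of whole runs. An update changes $\OO(1)$ runs. We find them in $\OO(\log n)$ time using a search tree over $Z$ that stores the weight of each label in each subtree.

\subsection{Effect of an update}

Regard the states before and after an update as two weightings of one list, with the added or deleted point having weight $0$ in one of them. We mark the earlier state with the subscript ``old''. The $\OO(1)$ points whose weights differ divide the cuts into $\OO(1)$ \emph{segments}.

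For each such point $z$, take the value $\sup\{\lambda>0: j(\lambda)\text{ is before }z\}$, where $\sup\emptyset=0$, and the corresponding value for $j_\old$. These values, together with $0$ and $\infty$, are the \emph{critical ratios}. Let $J=(\lambda_1,\lambda_2)$ be the interval between two consecutive critical ratios. On $J$, the cut $j(\lambda)$ stays in one segment, and so does $j_\old(\lambda)$. We call $J$ \emph{stable} if it is the same segment.

\begin{proposition}\label{prop:conc}
If $J$ is stable, the old and the new blocks with ratio in $J$ have the same points and weights. Otherwise, let $0<\eta\leq1$. If the old segment comes after the new one, the new blocks with ratio $\lambda\in J$, $\lambda\geq(1+\eta)\lambda_1$, contain at most $1500/\eta$ runs in total. If it comes before, the same holds for the new blocks with ratio $\lambda\in J$, $\lambda\leq\lambda_2/(1+\eta)$.
\end{proposition}

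\begin{proof}
Within a segment, the update changes all pairs $(X_j,Y_j)$ by the same amount. So on a stable interval $j(\lambda)=j_\old(\lambda)$, and no weight between two of these cuts changes.

Suppose that the old segment comes later. Put $q=j_\old(\lambda_1+)$, which is an old minimizer at $\lambda_1$, and let
\[
	U=1+\lambda_1+M(\lambda_1)/m .
\]
The update changes each unweighted count by at most one, and both weightings are accurate within the factor $\gamma$. Using this twice, we obtain
\begin{equation}\label{eq:close}
\begin{split}
	X_q+\lambda_1Y_q&\leq\gamma\bigl(M_\old(\lambda_1)+1+\lambda_1\bigr)\\
	&\leq\gamma^2M(\lambda_1)+(\gamma^2+\gamma)(1+\lambda_1)\leq M(\lambda_1)+5U .
\end{split}
\end{equation}

Let $\lambda$ be the smallest ratio of the blocks in question, and let $i=j(\lambda)$. All these blocks lie between the cuts $i$ and $q$. Let $x$ and $y$ be the new weights of labels 2 and 1 between these cuts. Eq.~\ref{eq:close} gives $x-\lambda_1y\leq5U$. Since $i$ is a minimizer at $\lambda$, we also have $x\geq\lambda y\geq(1+\eta)\lambda_1y$. Hence $\eta\lambda_1y\leq5U$, and
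\begin{equation}\label{eq:short}
	x+\lambda_1y\leq5U+2\lambda_1y\leq15U/\eta .
\end{equation}

Take twelve consecutive runs between $i$ and $q$, and let $k$ be a cut between the sixth and the seventh. The last six runs carry the weights of the first three groups of label 2 that start after $k$. These groups are preceded by $X_k$ points in their list. Likewise, the first six runs carry the weights of three consecutive groups of label 1 that are preceded by $Y_k$ points in their list. By Proposition~\ref{prop:groups}(ii), the twelve runs contribute at least
\[
	\max\Bigl(1,\frac{X_k}{4m}\Bigr)+\lambda_1\max\Bigl(1,\frac{Y_k}{4m}\Bigr)
	\geq\frac{1+\lambda_1}{2}+\frac{M(\lambda_1)}{8m}\geq\frac U8
\]
to $x+\lambda_1y$. By Eq.~\ref{eq:short}, the number of whole runs between $i$ and $q$ is at most $12\cdot120/\eta+11\leq1500/\eta$.

The argument allows $\lambda_1=0$, and it does not depend on how ties between minimizers are broken. The last claim therefore follows by reversing the list, exchanging the labels, and replacing $\lambda$ by $1/\lambda$.
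\end{proof}

\subsection{Maintaining the moments}

A \emph{zone} is an interval of ratios $[2^\nu,2^{\nu+1})$, where $\nu$ is an integer. Since block ratios lie in $[1/n,n]$, only $\OO(\log n)$ zones matter, and binary search locates a ratio among them in $\OO(d)$ time. For a block $(x,y)$ in zone $\nu$, write $x/y=2^{\nu-1}(3+\xi)$ with $-1\leq\xi<1$, and define
\[
	\varphi_r(x,y)=y\xi^r,\qquad r=0,\ldots,d .
\]
The $r$th \emph{moment} of a set of blocks is the sum of $\varphi_r$ over the set. A \emph{summary} of the set is a vector that gives each of its $d+1$ moments with error at most $2^{-d}\sum y$. Adding summaries of disjoint sets gives a summary of their union. Our goal is to maintain a summary of every zone.

We keep the tree $T$ of Section~\ref{sec:tree}, without the speed-up, with the runs as items. Its height is $\OO(d)$. Keeping all moments at all nodes would cost $\OO(d^3)$ per update. Instead, a node $v$ of height $k$ stores $\kappa_v$ for $\varphi_r$ only if
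\begin{equation}\label{eq:trunc}
	rk\leq32d .
\end{equation}
Its descendants then store this moment too, so the descents can be carried out. Recomputing $v$ takes $\OO(k)$ time for $\tau_v$, $\OO(d)$ time for evaluating the functions $\varphi_r$ at one edge, and $\OO(k)$ time for each of the $\OO(1+d/k)$ stored moments. The total is $\OO(d)$, so $T$ is updated in $\OO(d^2)$ time.

We also need to navigate among the blocks. Define the \emph{switch} of leaf $i\geq1$ as the smallest $c$ for which the descent from the root ends at leaf $i$ or later. To compute it, start with $c=\tau_v$ at the lowest common ancestor $v$ of leaves $i-1$ and $i$, and walk to the root. On entering a node $w$, replace $c$ by $\min(c,\tau_w)$ when coming from the left child and by $\max(c,\tau_w)$ otherwise. This is correct by Eq.~\ref{eq:rec}.

If the descent at $c$ ends at leaf $i$, the breakpoints on either side of $c$ are the switches of leaves $i$ and $i+1$. So we can find the block preceding or following any ratio in $\OO(d)$ time. The critical ratio of a point $z$ is given by the switch of the run containing the first point of positive weight at or after $z$. It is $\infty$ if there is no such point.

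A \emph{piece} is a nonempty set of consecutive blocks in one zone that either is a single block or has a \emph{level}. A level is an integer $h$ with $4\leq h\leq2d$ such that the ratios of the blocks are within a factor $1+2^{-h}$ of each other and the blocks contain at most $1500\cdot4^h$ runs.

\begin{proposition}\label{prop:piece}
Given the first and the last ratio of a piece of level $h$, we can compute a summary of it in $\OO(d^2/h)$ time. For a single block the time is $\OO(d)$.
\end{proposition}

\begin{proof}
A single block is evaluated directly. Otherwise let $p=\lceil4d/h\rceil\leq d$. We first compute the moments of order $r<p$ exactly.

The piece spans at most $1500\cdot4^h+1$ consecutive leaves. Consider the maximal subtrees of $T$ of height at most $8h$. Unless $T$ itself is one, each has height at least $8h-1$, and thus at least $2^{(16h-2)/3}\geq1500\cdot4^h+1$ leaves. So the piece meets at most two of these subtrees. By Eq.~\ref{eq:trunc}, they store all moments of order $r<p$.

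At most one block has its two end leaves in different subtrees. We find it from a switch and evaluate it directly. The other blocks form at most two sequences, each within one subtree. Let $w$ be the root of that subtree, and let $c_1$ and $c_2$ be the first and the last breakpoint of the sequence. In a neighbourhood of $[c_1,c_2]$ the envelope of $T$ is attained by leaves of $w$, so it differs from $E_w$ by a linear function. Hence each required moment of the sequence equals $S_w(c_2)-S_w(c_1^-)$. The time so far is $\OO(d+hp)=\OO(d)$.

Let $\xi_0$ be the value of $\xi$ for the first block. Every block of the piece has $|\xi-\xi_0|\leq4\cdot2^{-h}\leq2^{-h/2}$. From the known moments we compute $\sum y(\xi-\xi_0)^i$ for all $i<p$ in $\OO(p^2)$ time. For $r\leq d$, dropping the terms with $i\geq p$ from
\[
	\xi^r=\sum_{i=0}^r\binom ri\xi_0^{r-i}(\xi-\xi_0)^i
\]
causes an error of at most $2^r2^{-hp/2}\leq2^{-d}$. The remaining terms give a summary in $\OO(pd)=\OO(d^2/h)$ time.
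\end{proof}

\begin{proposition}\label{prop:zones}
Summaries of all zones can be maintained in $\OO(\log n+d^2)$ worst-case time per update.
\end{proposition}

\begin{proof}
We keep the blocks partitioned into pieces. A piece is recorded by its first and last ratio, its level if it has one, and its summary. The pieces are stored, in the order of ratios, in an AVL tree $R$ whose nodes hold the sums of the summaries in their subtrees. As $R$ has height $\OO(d)$, a split, a join or a range sum takes $\OO(d^2)$ time. The summaries of the zones are kept in an array.

On an update we find the changed weights, compute the old critical ratios, update $T$, and compute the new critical ratios. Their order tells us the old and the new segment for each of the $\OO(1)$ intervals $J$.

An old piece whose ratios lie in one stable interval is kept. By Proposition~\ref{prop:conc}, its level and summary remain valid. The old pieces inside an unstable interval are removed together, using splits. There are $\OO(1)$ other old pieces, namely those whose range contains a critical ratio. We replace each by its nonempty intersections with the stable intervals. These inherit the level, and we summarize them by Proposition~\ref{prop:piece}. A new block whose ratio is critical becomes a piece by itself.

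It remains to cover the new blocks in an unstable interval $J=(\lambda_1,\lambda_2)$. Assume that the old segment comes later, the other case being symmetric. Let $h^*$ be the power of two in $[d,2d)$. Using Proposition~\ref{prop:conc}, we divide these blocks as follows.
\begin{itemize}
\item There are $\OO(1)$ blocks with ratio at least $(1+2^{-4})\lambda_1$. Each becomes a piece.
\item For $h=4,8,\ldots,h^*/2$, the blocks with ratio in $[(1+2^{-2h})\lambda_1,(1+2^{-h})\lambda_1)$ contain at most $1500\cdot4^h$ runs. They meet at most two zones, so they form at most two pieces of level $h$.
\item The other blocks have ratio in $(\lambda_1,(1+2^{-h^*})\lambda_1)$. Since there are fewer than $2^d$ runs altogether, they form at most two pieces of level $h^*$.
\end{itemize}
By Proposition~\ref{prop:piece}, the summaries take $\OO(d+\sum_hd^2/h)=\OO(d^2)$ time. We build a balanced tree on these $\OO(\log d)$ pieces and join it into $R$. The whole update uses $\OO(1)$ splits and joins.

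Proposition~\ref{prop:conc} with $\eta=1$ shows that the new blocks in an unstable interval lie in $\OO(1)$ zones. Exchanging the roles of the two states shows the same for the old blocks. So only $\OO(1)$ zones gain or lose a piece. We find them by successor searches among the added and the removed pieces, and recompute their summaries as range sums in $R$.
\end{proof}

Note that errors do not accumulate over time, because the summary of a piece is always derived from exact moments in $T$.

\subsection{Computing the estimate}

\begin{proposition}\label{prop:query}
Given any priors, we can compute $\tilde L$ with relative error $\OO(2^{-d})$ in $\OO(d^2)$ time.
\end{proposition}

\begin{proof}
Let $\rho=a_2/a_1$. By Eq.~\ref{eq:blocks}, a block with ratio $\lambda$ contributes $a_1yG(\rho\lambda)$. The contributions are positive, so it suffices to achieve the relative error on each part of a partition of the blocks. Let $D=\lceil d/\min(\alpha,\beta)\rceil$, and call a zone \emph{near} if it meets $[2^{-D}/\rho,2^D/\rho]$. There are $\OO(d)$ near zones.

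The definition of $G$ gives
\[
	G(t)=\frac{\beta t}{\alpha+\beta}\bigl(1-\OO(t^\alpha)\bigr)\ \text{ for } t\leq1,\qquad
	G(t)=\frac{\alpha}{\alpha+\beta}\bigl(1-\OO(t^{-\beta})\bigr)\ \text{ for } t\geq1 .
\]
Up to relative error $\OO(2^{-d})$, the blocks below the near zones thus contribute $\frac{a_2\beta}{\alpha+\beta}\sum x$, and the blocks above them contribute $\frac{a_1\alpha}{\alpha+\beta}\sum y$. These sums are $X_{j(\lambda)}$ and $Y_{j(\lambda)}$ at the lower and the upper end of the near zones, respectively. We obtain them from $T$ in $\OO(d)$ time.

Now consider a near zone $\nu$. Put $t_0=3\cdot2^{\nu-1}\rho$, so that $\rho\lambda=t_0(1+\xi/3)$. Differentiation gives
\[
	G'(t)=\int_{t/(1+t)}^1(1-c)u(c)\,dc\quad\text{and}\quad
	G''(t)=-\frac{t^{\alpha-1}(1+t)^{-\alpha-\beta-1}}{\mathrm{Beta}(\alpha,\beta)} .
\]
So $G$ is increasing and concave, and it extends analytically to $\operatorname{Re}t>0$. On the complex disc $|t-t_0|\leq2t_0/3$, both $|t|/t_0$ and $|1+t|/(1+t_0)$ lie in $[1/3,5/3]$. Hence $|G''(t)|=\Theta(|G''(t_0)|)$ on the disc, uniformly in $t_0$. Since $G(0)=0$, we have
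\[
	G(t_0)=t_0G'(t_0)+\int_0^{t_0}t\,|G''(t)|\,dt .
\]
It follows that $t_0G'(t_0)$ and $t_0^2|G''(t_0)|$ are $\OO(G(t_0))$, and therefore $|G|=\OO(G(t_0))$ on the disc. The disc corresponds to $|\xi|\leq2$, so Cauchy's estimate gives
\[
	G\bigl(t_0(1+\xi/3)\bigr)=\sum_{r\geq0}g_r\xi^r\quad\text{with}\quad|g_r|=\OO\bigl(2^{-r}G(t_0)\bigr).
\]

Let $(\mu_0,\ldots,\mu_d)$ be the summary of the zone. We estimate $\sum yG(\rho\lambda)$ by $\sum_{r\leq d}g_r\mu_r$. The omitted terms and the errors of the summary amount to $\OO(2^{-d})G(t_0)\sum y$. The true value is at least $G(2t_0/3)\sum y\geq\frac23G(t_0)\sum y$, so the relative error is $\OO(2^{-d})$.

The coefficients $g_0,g_1,g_2$ are evaluated directly. Comparing Taylor coefficients at $t_0$ in the identity
\[
	t(1+t)G'''(t)=\bigl(\alpha-1-(\beta+2)t\bigr)G''(t)
\]
expresses each further coefficient through at most two preceding ones. A zone thus takes $\OO(d)$ time, and all near zones take $\OO(d^2)$ time.
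\end{proof}

We can now state our second main result.

\begin{proposition}[Arbitrary priors]\label{prop:approx}
For $0<\epsilon\leq1/2$ there is a deterministic data structure that supports updates and, given any priors $\pi_1,\pi_2>0$, returns a value $H'$ with $|H'-H|\leq\epsilon(1-H)$. Each operation takes $\OO(\log n+\log^2(1/\epsilon))$ worst-case time.
\end{proposition}

\begin{proof}
The running time follows from Propositions~\ref{prop:zones} and~\ref{prop:query}. If $C$ is large enough, the estimate $L'$ of Proposition~\ref{prop:query} satisfies $|L'-\tilde L|\leq\epsilon\tilde L/4$. With Eq.~\ref{eq:compress} this gives $|L'-L|\leq\epsilon L$. For $H'=1-L'/L_{\max}$ we get $|H'-H|\leq\epsilon L/L_{\max}=\epsilon(1-H)$.
\end{proof}

The stored moments do not need unbounded precision. Eq.~\ref{eq:rec} holds for every function $\varphi$, so it holds exactly for fixed-point roundings of the $\varphi_r$. The computation in Proposition~\ref{prop:piece} magnifies errors by at most $2^{\OO(d)}$, and every block has $y\geq1$. Numbers of $\OO(\log n+d)$ bits therefore keep the error of a summary at $\OO(2^{-d})\sum y$, which is all that Proposition~\ref{prop:query} needs.

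\subsection{Lower bound}

The term $\log n$ is needed even for constant $\epsilon$.

\begin{proposition}\label{prop:lower}
Let $\epsilon<1$. Suppose that a deterministic algorithm accesses the scores only by comparing them, and reports after each update a value $H'$ with $|H'-H|\leq\epsilon(1-H)$. Then it makes $\Omega(\log n)$ comparisons per update in the worst case.
\end{proposition}

\begin{proof}
We have $H'=1$ exactly when $H=1$, that is, when all scores with label 1 are below all scores with label 2. Let $t$ bound the number of comparisons in an update, including the report.

We add a point with label 1 and score $0$, and then $k=n-2$ points with label 2. For each of these $k$ points we keep an open dyadic interval of possible scores, initially $(0,1)$. When two points with intersecting intervals are compared, we replace one or both intervals by a half so that they become disjoint, and answer accordingly. We then delete the $k$ points, always choosing one whose interval has the smallest right end.

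There are at most $4kt$ halvings. By convexity, the final intervals have total length at least $k2^{-4t}$. So some irrational $\sigma$ lies in at least $k2^{-4t}$ of them.

Go back to the first moment when we are about to delete a point whose interval ends to the right of $\sigma$. At this moment the intervals of all remaining points end to the right of $\sigma$. At least $k2^{-4t}$ of them contain $\sigma$, since intervals only shrink and those of the deleted points lie to the left of $\sigma$. Fix scores within the current intervals, those of the remaining points being above $\sigma$. Instead of the deletion, add a point with label 1 and score $\sigma$. Then $H=1$.

Suppose that a point whose interval contains $\sigma$ takes part in no comparison during this update. Moving its score below $\sigma$, within its interval, changes no answer but makes $H<1$, a contradiction. Hence $2t\geq k2^{-4t}$, and $t=\Omega(\log n)$.
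\end{proof}

\section{Conclusions}\label{sec:concl}

We lowered the time for maintaining the exact $H$-measure, with priors taken from the test data, from $\OO(\log^2 n)$ to $\OO(\log^2 n/\log\log n)$. The gain relies on word operations, and it applies to any fixed sum over the edges of the ROC convex hull. For arbitrary priors we lowered the time from $\OO((\log n+\epsilon^{-1})\log n)$ to $\OO(\log n+\log^2(1/\epsilon))$, with the same error guarantee. This algorithm uses the analyticity of the beta density. With $\alpha=\beta=1$ and equal priors it also gives the area under the cost curve.

Our results are asymptotic. We have not implemented the algorithms, and the constants in the proofs are large. The lower bound matches the approximation algorithm when $\log(1/\epsilon)=\OO(\sqrt{\log n})$. We do not claim optimality for smaller $\epsilon$ or for the exact algorithm.

\end{document}
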